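# Prime Divisors of the Euler Characteristic Determine the Complexity of Variational Local Equilibria in Multiperiod Nonconvex Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this article, we determine the complexity of computing a variational local generalized Nash equilibrium when a fixed, possibly nonconvex, coupling constraint is imposed in every slot of a control horizon. The per-slot set is compact, of positive dimension, and defined by rational polynomials satisfying the Mangasarian–Fromovitz condition. Costs are quadratic and convex in each agent's own variables, auxiliary box-constrained variables are allowed, and the data and accuracy are written in binary. Let $c$ be the greatest common divisor of the Euler characteristics of the components of the per-slot set. If $c=0$, equilibria may fail to exist. Otherwise, we prove that the problem is complete for a class PPAD[1/$c$] that depends only on the primes dividing $c$. For $c=1$ this is PPAD, the class of convex games. In the black-box model, different sets of primes give different classes, all strictly larger than PPAD when $c\ge2$. For a family of constraints that includes the power flow equations of resistive networks, completeness holds already for strongly monotone games, and no deterministic black-box convexification is efficient when $c\geq 2$. Finally, we exhibit a seven-bus dc microgrid with $c=2$.**

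***Index Terms*—Computational complexity, Euler characteristic, generalized Nash equilibrium (GNE), nonconvex generalized games, optimal power flow (OPF).**

## I. Introduction

When selfish agents share a network or a resource, the actions available to each of them depend on the actions of the others. The relevant solution concept is then the *generalized Nash equilibrium* (GNE). Among such equilibria, one usually selects the variational ones, at which all agents face the same multipliers [2], [3].

For a control designer, the main question is how hard it is to reach such a point. With convex feasible sets, the answer is well understood. Monotone games admit efficient algorithms [3], while general convex games are complete for PPAD, the class of problems that reduce to finding an approximate Brouwer fixed point [4], [5].

Physical constraints such as the power flow equations are, however, nonconvex. Pang and Scutari [6] study first-order equilibria of nonconvex games. Scarabaggio, Carli, Grammatico, and Dotoli [1] introduce the *local GNE* (LGNE) and its variational version (vLGNE) for nonconvex coupling constraints. They approach existence through the Lefschetz theorem, propose projection methods for monotone games, and apply them to a microgrid operated over a horizon of $H$ slots. A nonzero Euler characteristic is known to guarantee equilibria on nonconvex sets [7], [8]. It is natural to ask whether such games are, computationally, just convex games in disguise.

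The closest work on this question is by Goldberg and Hollender [9]. They prove that finding a zero of a vector field on an even-dimensional sphere, or on a surface of genus at least two, is PPAD-complete. Their proof produces a path-following problem with several starting points, whose number they relate to the Euler characteristic, and they show that polynomially many starting points can be reduced to one. Recently, Kontogiannis et al. [10] obtained completeness for the class PPADS, which contains PPAD, by asking for a Nash equilibrium of positive index.

We show that nonconvex constraints repeated over a horizon lead beyond PPAD, in the black-box sense, even when any vLGNE is accepted. Let $c$ be the greatest common divisor of the Euler characteristics of the components of the per-slot set. For regular polynomial constraints, quadratic costs, and binary encoding, our results are as follows.

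1. For every per-slot set with $c\ge1$, computing a vLGNE is complete for a class PPAD[1/$c$] (Theorem 2).
2. In the black-box model, these classes are ordered exactly as the sets of primes dividing $c$ (Theorem 1). Thus an obstacle-free ball in $\mathbb R^3$ gives PPAD, while one and two spherical obstacles give two larger and mutually incomparable classes.
3. Under a structural assumption satisfied by spheres and by resistive networks, strong monotonicity does not make the problem easier (Theorems 3 and 4). If $c\ge2$, a deterministic black-box method needs exponential effort even when it may call a solver for arbitrary Brouwer problems (Corollary 1).

The main new idea is that, at equilibrium, each slot can be made to extract a complex $c$th root. Chaining $H$ slots then solves a planar equation of winding number $c^H$. We combine this with known tools: piecewise linear homotopies [11], planar drawings of path problems [12], and the simulation of circuits by agents [13], [14]. The separations are an application of a degree bound of Beame and Riis [15], by the method of [16], [17], [18].

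Section II describes the games, and Section III defines the equilibria and the invariant $c$. Section IV treats existence, Section V presents the main results, and Section VI applies them to dc microgrids. Section VII concludes. Background facts are collected in Appendix A and proofs in Appendix B.

*Basic notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ the closed unit ball, $\mathrm{proj}$ the Euclidean projection, and $[\nu]=\{1,\dots,\nu\}$. The tangent and normal cones are $\mathcal T(K,x)$ and $N(K,x)$, and $\chi$ is the Euler characteristic. We identify $\mathbb C$ with $\mathbb R^2$ and set $z^{[a]}=z^a$ for integers $a\ge0$ and $z^{[a]}=\bar z^{|a|}$ for $a<0$. Finally,
$$\mathrm{res}_K(x,a):=\mathrm{dist}(-a,N(K,x)).$$

## II. Generalized Nash Equilibrium Problems

Fix a per-slot feasible set
$$K=\{x\in\mathbb R^d \mid g_m(x)=0,\ m\in\mathcal E;\ \ g_m(x)\le0,\ m\in\mathcal I\}.$$

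*Assumption 1:* The $g_m$ are finitely many polynomials with rational coefficients, and $|\mathcal E|<d$. The set $K$ is nonempty and compact, and the Mangasarian–Fromovitz constraint qualification (MFCQ) holds at each of its points. ■

Over a horizon of $H$ slots, the collective strategy is
$$\mathbf x=(x_1,\dots,x_H,y)\in\mathcal X:=K^H\times[0,1]^n, \tag{1}$$
where $y$ collects variables subject only to bounds. The coordinates of $\mathbf x$ are partitioned among the agents in an arbitrary way. Agent $i$ minimizes $f_i(\mathbf x)$ over its own coordinates, subject to $\mathbf x\in\mathcal X$. The pseudogradient $F$ stacks the derivatives of each cost with respect to its owner's coordinates.

*Assumption 2:* Each $f_i$ is a polynomial of degree at most two with rational coefficients, convex in the variables of agent $i$. ■

We call such games *quadratic*. Their pseudogradient is affine, $F(\mathbf x)=A\mathbf x+b$, and it is strongly monotone if $A+A^\top\succ0$.

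## III. Local Generalized Nash Equilibria: Definition and Topological Invariant

We use the characterization in [1, Cor. 1] as a definition.

*Definition 1 (vLGNE):* A point $\mathbf x\in\mathcal X$ is a vLGNE if $-F(\mathbf x)\in N(\mathcal X,\mathbf x)$. ■

Since $K$ may have no rational points, we allow a small error in both feasibility and stationarity.

*Definition 2 ($\varepsilon$-vLGNE):* A point $\mathbf x$ is an $\varepsilon$-vLGNE if, for each of the $H+n$ factors $B$ in (1), the corresponding block of $(\mathbf x,-F(\mathbf x))$ is within distance $\varepsilon$ of the graph of $N(B,\cdot)$. The problem vLGNE($K$) asks for a rational $\varepsilon$-vLGNE, given a quadratic game and a rational $\varepsilon>0$ in binary. ■

Here $K$ is fixed, while $H$, $n$, and the number of agents are part of the input. A candidate solution can be checked in polynomial time (Appendix A).

*Definition 3:* If $K_1,\dots,K_s$ are the connected components of $K$, we set
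$$c(K):=\gcd\big(\chi(K_1),\dots,\chi(K_s)\big)\ge0 .$$ ■

*Example 1:* The constraint of [1, Example 1], written in dimension $d\ge2$, is
$$O_d=\{x\in[-2,2]^d\mid \|x\|^2\ge1\}.$$
It deformation retracts onto the unit sphere. Hence $c(O_d)=0$ for even $d$, and $c(O_d)=2$ for odd $d$. ■

*Example 2:* Remove from a ball in $\mathbb R^3$ a number $c-1$ of open balls with disjoint closures, all lying in its interior. The resulting set is connected and has Euler characteristic $c$. Thus every value $c\ge1$ occurs. ■

## IV. Existence

The following statement is essentially the classical theory of Lefschetz and Hopf (see also [7], [8]). It identifies the sets for which the search problem always has a solution.

*Proposition 1 (Existence):* Let Assumption 1 hold. All quadratic games of the form (1) have a vLGNE if and only if $c(K)\ne0$. ■

*Remark 1:* Neither simple connectedness nor monotonicity can replace this condition. The set $O_4$ is simply connected and proximally smooth. Let $J$ be a rational skew-symmetric orthogonal matrix, and give four scalar agents the costs $\frac12x_i^2+x_i(Jx)_i$. Then $F(x)=x+Jx$ is strongly monotone. If $\|x\|>1$, the direction $-x$ is feasible and $F(x)^\top(-x)<0$. If $\|x\|=1$, then $F(x)$ is not parallel to $x$. Hence no vLGNE exists, and [1, Prop. 1 and Th. 4] require an additional hypothesis. ■

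## V. Equilibrium Computation

### A. Path Following With Exponentially Many Sources

An *end-of-line instance with surplus $k$* consists of integers $\nu\ge k\ge1$ in binary and Boolean circuits $S,P:[\nu]\to[\nu]$. There is an arc $u\to v$ when $S(u)=v$, $P(v)=u$, $u\ne v$, and $v>k$. The *defect* of a vertex is
$$\delta(v)=\mathrm{indeg}(v)-\mathrm{outdeg}(v)+\mathbf 1[v\le k].$$
Since $\sum_v\delta(v)=k$, some vertex has nonzero defect. Any such vertex is a solution.

*Definition 4:* For $c\ge1$, EOL[$c$] is this problem restricted to instances in which $k$ is a power of $c$. The class PPAD[1/$c$] consists of the total NP search problems that reduce to EOL[$c$] in polynomial time. ■

For $c=1$ we recover PPAD. The notation records that one may divide by $c$ in the counting argument.

Separating two such classes outright would prove P $\ne$ NP. As is customary [16], we therefore compare them in the black-box model, where $S$ and $P$ can only be queried. A *black-box reduction of cost $R$* to EOL[$c'$] is a deterministic procedure that finds a solution in at most $R$ adaptive moves. Each move is either a query or a call to a solver. A call specifies an EOL[$c'$] instance of any size, each of whose successor and predecessor values is determined by at most $R$ queries, and it receives an arbitrary solution of that instance.

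*Theorem 1:* Let $c,c'\ge1$.

1. If every prime dividing $c$ divides $c'$, then PPAD[1/$c$] $\subseteq$ PPAD[1/$c'$].
2. Otherwise, every black-box reduction from EOL[$c$] to EOL[$c'$] has cost $2^{\Omega(\ell)}$ on instances with $k=c^\ell$ and $\nu=2^{O(\ell)}$. ■

### B. Completeness Under Convex Quadratic Costs

Two lemmas connect these classes to games. The first says that the equilibrium condition in one slot extracts a $c$th root, whichever component of $K$ the agents end up in.

*Lemma 1 (Root extraction):* Let Assumption 1 hold with $d-|\mathcal E|\ge2$ and $c=c(K)\ge1$. There are a constant $C$ and Lipschitz maps $V:\mathbb R^d\times\mathbb C\to\mathbb R^d$ and $w:\mathbb R^d\to\mathbb C$, semialgebraic over $\mathbb Q$, such that
$$|w(x)^c-t|\le C\,\mathrm{res}_K(x,V(x,t))\qquad\forall x\in K,\ |t|\le3. \tag{2}$$ ■

The second turns an end-of-line instance into one complex equation.

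*Lemma 2:* For each instance with $\nu$ vertices and surplus $k$, there is an $O(\nu)$-Lipschitz map $\Theta:\mathbb C\to2\mathbb B$ such that $|z^k-\Theta(z)|<1$ implies
$$|v-\nu(2-3|z|)|\le1\quad\text{for some solution } v.$$
Each value of $\Theta$ is determined by $O(1)$ values of $S$ and $P$, and it can be computed to any given number of bits in polynomial time. ■

We can now state the main result.

*Theorem 2 (Classification):* Let Assumption 1 hold and let $c=c(K)\ge1$. Then vLGNE($K$) is PPAD[1/$c$]-complete. ■

### C. Completeness Under Strongly Monotone Pseudogradient Mappings

*Assumption 3:* We have $K=\{(v,\theta(v))\mid v\in K_0\}$, where $K_0$ satisfies Assumption 1 and $\theta$ is a rational polynomial map, possibly with no components. Moreover, some rational quadratic function
$$q(v,e)=\tfrac12v^\top Qv+a_1^\top v+a_2^\top e,\qquad Q\succ0,$$
is constant on $K$. ■

This assumption implies Assumption 1. It holds for spheres and for resistive networks (Section VI). It places no restriction on topology, since any $K_0$ can be lifted by $\theta(v)=\|v\|^2$.

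*Theorem 3:*

1. Let Assumption 3 hold and let $c=c(K)\ge1$. Then vLGNE($K$) remains PPAD[1/$c$]-complete when restricted to strongly monotone games.
2. For odd $d\ge3$, vLGNE($O_d$) restricted to strongly monotone games is PPAD[1/2]-complete. ■

### D. Discussion on the Complexity Results

A common approach to a nonconvex game is to solve a sequence of convex games, obtained by linearizing, penalizing, or lifting the constraints. The next result limits such schemes even when the subproblems need not be monotone and are solved for free. In this result, $F$ is accessed by evaluation and need not be affine.

A *convexification scheme of cost $R$* is a deterministic method that makes at most $R$ moves. A move either evaluates $F$ or obtains an arbitrary approximate fixed point, of requested positive accuracy, of a self-map of a cube. The cube has dimension at most $R$, the map has a declared Lipschitz constant, and each of its values is determined by at most $R$ evaluations of $F$.

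*Corollary 1:* Let Assumption 3 hold with $c(K)\ge2$. For each even $H$, there are a family of strongly monotone games on $K^H$ and an accuracy $\varepsilon$ such that:

1. the Lipschitz constant of $F$, the inverse of its monotonicity constant, and $1/\varepsilon$ are $2^{O(H)}$;
2. every convexification scheme that finds an $\varepsilon$-vLGNE for all games in the family has cost $2^{\Omega(H)}$. ■

*Remark 2:* The long horizon is essential. For bounded $H$ and $c\geq1$, our upper bound produces a bounded surplus, and the problem lies in PPAD by [9]. Our hardness proofs also use the binary encoding, since the accuracy is exponentially small and the games may be exponentially ill-conditioned. ■

*Remark 3:* Every vLGNE is an LGNE, and the two notions coincide when each slot is owned by a single agent. Our hard instances work for any assignment of the slot variables to agents. When slots are shared, we make no hardness claim for nonvariational equilibria. ■

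## VI. Application: Noncooperative OPF in DC Microgrids

Consider a connected resistive network with rational line conductances $Y_{ir}>0$ and demands $D_i$. Bus $0$ is the slack bus, with $v_0=1$. In each slot, the voltages $v_i$ and the generated powers $e_i$ satisfy
$$e_i-D_i=\sum_{r\sim i}Y_{ir}\,v_i(v_i-v_r), \tag{3}$$
together with rational lower and upper bounds. Coinciding bounds are read as an equality, and the data are the same in all slots. Let $K_0$ be the set of feasible nonslack voltages, and let $K$ be the set of feasible pairs $(v,e)$. We allow all quadratic costs, whereas [1] considers a specific tariff.

As a test case, let $\mathcal G_m$ consist of $m$ triangles with unit conductances that share the slack bus. Each triangle contains a load bus with demand $0.74$ and no generation, and a generator bus with no demand and $0\le e_i\le3.5$. The microgrid is islanded, that is, $e_0=D_0=0$. We take the wide voltage limits $0\le v_i\le2$ used in the simulations of [1].

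*Theorem 4:*

1. For every network such that $K_0$ satisfies Assumption 1 and $c=c(K_0)\ge1$, computing a vLGNE of a strongly monotone quadratic game is PPAD[1/$c$]-complete.
2. The seven-bus network $\mathcal G_3$ has $c=2$. The problem is therefore PPAD[1/2]-complete, and Corollary 1 applies.
3. The five-bus network $\mathcal G_2$ has $c=0$, so some quadratic games on it have no vLGNE. ■

## VII. Conclusion

For multiperiod quadratic games with a fixed regular coupling constraint, the complexity of computing a vLGNE is determined by the prime divisors of one topological invariant. Dimension and curvature play no further role, and for resistive networks neither does strong monotonicity. It remains open whether the same classification holds at inverse-polynomial accuracy, and what replaces it for nonvariational equilibria.

## Appendix A: Basic Concepts

*Cones.* Under Assumption 1, $\mathcal T(K,x)$ is the convex cone of linearized feasible directions, $N(K,x)$ is its polar, and the graph of $N(K,\cdot)$ is closed [19, Ch. 6]. Hence $\mathrm{res}_K$ is lower semicontinuous and 1-Lipschitz in its second argument, and
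$$\mathrm{res}_K(x,a)=\max\{-a^\top\xi\mid \xi\in\mathcal T(K,x),\ \|\xi\|\le1\}. \tag{4}$$
The set $K$ has finitely many components, and each component $B$ is proximally smooth [19, Prop. 13.32], [20]. Thus, for some $r>0$, the map $\mathrm{proj}_B$ is single-valued and 2-Lipschitz on $B+r\mathbb B$. Moreover, $\zeta-\mathrm{proj}_B\zeta\in N(B,\mathrm{proj}_B\zeta)$.

*Degree.* We use two consequences of the Lefschetz–Hopf theorem [21]. First, $\mathrm{Id}-\mathrm{proj}_B$ has degree $\chi(B)$ on any neighborhood of $B$ contained in $B+r\mathbb B$. Second, suppose that a smooth field, tangent to the equality constraints, has finitely many zeros in $B$ and points strictly outward across every active inequality. Then its indices sum to $\chi(B)$ (Poincaré–Hopf). We also use Hopf's theorem that self-maps of a sphere of positive dimension are homotopic when their degrees agree [22, Ch. 5].

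*Computation.* By quantifier elimination, membership in a fixed set that is semialgebraic over $\mathbb Q$ can be tested in polynomial time. This covers the condition in Definition 2. By bisection, a fixed map of this kind can be evaluated on a compact set, to any given number of bits, in polynomial time. We write $2^{\rm poly}$ for a bound whose logarithm is polynomial in the input size.

*Lemma 3 ([14, App. E]):* Let $G$ be a map on a cube in $\mathbb R^D$, with size and Lipschitz constant at most $2^{\rm poly}$, that can be evaluated to any given number of bits in polynomial time. Given $\eta>0$ in binary, one can construct in polynomial time rational affine functions $\ell_j(x,y_1,\dots,y_{j-1})$, $j\in[n]$, and a rational affine map $E$, such that the recursion $\hat y_j=\mathrm{proj}_{[0,1]}\ell_j(x,\hat y)$ gives $\|E(\hat y(x))-G(x)\|\le\eta$ on the cube. ■

We recall the argument. Take $2D+1$ diagonal shifts of a fine grid, so that each coordinate of $x$ is very close to a grid hyperplane for at most one shift. For a majority of the shifts, steep clipped ramps then extract the binary address of the cell containing $x$ exactly. Clipped affine gates simulate a Boolean circuit that approximates $G$ on that cell. Finally, a sorting network takes the coordinatewise median of the results, using $\max(a,b)=a+\mathrm{proj}_{[0,1]}(b-a)$ for $a,b\in[0,1]$.

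*Lemma 4 (Beame and Riis [15]):* Let $p$ be prime, let $b\ge((p+2)^\ell-p^\ell)/2$, and let $a=b+p^\ell$. In variables $\xi_{ij}$, $i\in[a]$, $j\in[b]$, consider the polynomials
$$\textstyle\sum_j\xi_{ij}-1,\qquad\sum_i\xi_{ij}-1,\qquad\xi_{ij}\xi_{ij'}\ (j\ne j'),\qquad\xi_{ij}\xi_{i'j}\ (i\ne i'). \tag{5}$$
Every identity $\sum_sP_sQ_s=1$ over $\mathbb F_p$, with the $Q_s$ taken from (5), has $\max_s\deg(P_sQ_s)\ge2^\ell-1$. ■

## Appendix B: Proofs

We first record a bookkeeping device. A *listed graph* is a digraph given by circuits, with in- and outdegrees at most one, together with lists of $k^+$ of its sources and $k^-$ of its sinks. The numbering of each list must be computable and invertible in polynomial time. Its surplus is $k=k^+-k^-$, and the task is to find an unlisted endpoint of a path.

**(B1)** If $k\ge1$, this task reduces to an end-of-line instance with surplus $k$. Add new vertices $1,\dots,k$ with arcs to the first $k$ listed sources, and join the listed sinks to the remaining listed sources. Exactly the unlisted endpoints now have nonzero defect.

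**(B2)** Listed graphs with surpluses $k_j$ can be combined into one with surplus $\sum_ja_jk_j$, for any integers $a_j$ given in binary. Take $|a_j|$ disjoint copies of the $j$th graph, reversing its arcs when $a_j<0$.

### Proof of Theorem 1

*Part 1.* The integer $c^\ell$ divides $(c')^{c\ell}$. A suitable number of disjoint copies of an EOL[$c$] instance is therefore, after relabeling, an EOL[$c'$] instance.

*Part 2.* Let $p$ be a prime dividing $c$ but not $c'$. Put $b=p^{2\ell}$ and $a=b+p^\ell$.

A partial matching between $a$ pigeons and $b$ holes defines an instance on $[a]$ with surplus $p^\ell$. Namely, set $S(i)=p^\ell+j$ and $P(p^\ell+j)=i$ when $i$ is matched to $j$, and let $S$ and $P$ fix all other arguments. A vertex $v$ has defect zero whenever pigeon $v$ is matched and either $v\le p^\ell$ or hole $v-p^\ell$ is matched. Taking $(c/p)^\ell$ copies gives surplus $c^\ell$. A reduction of cost $R$, followed by two more queries, thus finds an unmatched pigeon or hole in every partial matching.

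Encode matchings by their incidence vectors $\xi$. We assign to each outcome of each move a *weight*, which is a polynomial over $\mathbb F_p$.

- A query for the partner of pigeon $i$ has weight $\xi_{ij}$ for the answer $j$, and weight $1-\sum_j\xi_{ij}$ for the answer "none". Holes are treated symmetrically.
- A call with surplus $k'$ and defect function $\delta'$ has weight $\delta'(v)/k'$ for the answer $v$. This is well defined because $p\nmid k'$. Since $\delta'(v)$ is determined by $4R$ queries, it agrees on partial matchings with a polynomial of degree at most $4R$.

On every partial matching, the weights of a move sum to one, and only legitimate outcomes have nonzero weight. For each complete transcript $\tau$, let $W_\tau$ be the product of its weights. Then $\deg W_\tau\le4R^2+2$, and $\sum_\tau W_\tau=1$ on partial matchings.

Let $Q_\tau$ be the linear polynomial in (5) for the pigeon or hole named by $\tau$. It equals $-1$ on every partial matching with $W_\tau\ne0$. Hence $1+\sum_\tau W_\tau Q_\tau$ vanishes on all partial matchings.

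Reduce this polynomial, without increasing degrees, by the quadratic polynomials in (5) and by
$$\xi_{ij}^2-\xi_{ij}=\xi_{ij}\Big(\sum_{j'}\xi_{ij'}-1\Big)-\sum_{j'\ne j}\xi_{ij}\xi_{ij'}.$$
What remains is a combination of monomials of matchings. These monomials are linearly independent as functions on partial matchings, so the remainder is zero. We obtain an identity as in Lemma 4 of degree at most $4R^2+3$. Therefore $4R^2+3\ge2^\ell-1$. ■

### Proof of Lemma 1

Let $\kappa=d-|\mathcal E|\ge2$ and $\chi_j=\chi(K_j)$. Near $K$, the equality constraints define a $\kappa$-dimensional manifold.

*Step 1: Concentrating the index.* By MFCQ and a partition of unity, there is a smooth tangent field $Y$ with $\nabla g_m^\top Y>0$ for every active inequality. After a small perturbation, it has finitely many zeros in $K$. By (4) with $\xi=-Y/\|Y\|$, we have $\mathrm{res}_K(x,Y(x))>0$ wherever $Y(x)\ne0$.

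Let $K_j^\circ$ be the set of points of $K_j$ at which no inequality is active. The flow of $-Y$ pushes $K_j$ into $K_j^\circ$, so $K_j^\circ$ is a nonempty connected manifold. By the implicit function theorem, some rational affine map
$$\pi_j:\mathbb R^d\to\mathbb C\times\mathbb R^{\kappa-2},\qquad \pi_j(x)=(z,u),$$
sends an open subset of $K_j^\circ$ diffeomorphically onto the open ball of radius 8. Let $B_j(\rho)$ be the part of this subset where $\|\pi_j\|\le\rho$, and let $L_j$ be the linear part of $\pi_j$. Since $L_j$ is invertible on tangent spaces, there is $\sigma_0>0$ such that
$$\mathrm{res}_K(x,L_j^\top\zeta)\ge\sigma_0\|\zeta\|\qquad\forall x\in B_j(7),\ \zeta\in\mathbb R^\kappa. \tag{6}$$

Consider the model field $L_j^\top(z^{[\chi_j]},u)$. In the chart, its tangential part is $(z^{[\chi_j]},u)$ multiplied by a positive definite matrix. It therefore has degree $\chi_j$ on the boundary of $B_j(6)$.

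Since $\kappa\ge2$, a compactly supported diffeomorphism of $K_j^\circ$ moves all zeros of $Y$ in $K_j$ into $B_j(1)$. By Poincaré–Hopf, the transported field has degree $\chi_j$ on the boundary of $B_j(7)$. Hopf's theorem then joins the tangential parts of the two fields across the intervening shell without zeros. We obtain a continuous $V_0:K\to\mathbb R^d$ that equals the model field on each $B_j(6)$ and has positive residual outside these balls.

*Step 2: Making the field semialgebraic.* By compactness, the residual of $V_0$ is bounded away from zero outside the balls $B_j(5)$. Approximate $V_0$ closely by a rational polynomial map. Glue this map to the model fields, using rational piecewise linear cutoffs with values in $[0,1]$ that equal 1 on $B_j(5)$ and 0 on $K\setminus B_j(6)$.

The resulting field $V_1$ equals the model field on each $B_j(5)$. Its residual vanishes only at the centers of the balls with $\chi_j\ne0$. Steps 1 and 2 do not use $c\ge1$.

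*Step 3: Inserting the target.* Take cutoffs $\beta_j$ of the same kind, equal to 1 on $B_j(4)$ and to 0 on $K\setminus B_j(5)$. With $z_j$ denoting the complex coordinate of $\pi_j$, set
$$V(x,t)=V_1(x)-\sum_{j:\chi_j\ne0}\beta_j(x)L_j^\top(t,0),\qquad w(x)=\sum_{j:\chi_j\ne0}\beta_j(x)\,z_j(x)^{[\chi_j/c]}.$$
Clipping the arguments to a large cube makes both maps globally Lipschitz.

Let $\chi_j\ne0$ and $|t|\le3$. On $B_j(4)$ we have $V=L_j^\top(w^c-t,u)$, so (2) follows from (6). In the part of the chart where $4\le\|\pi_j\|\le5$, the vector $(z^{[\chi_j]}-\beta_jt,u)$ is nonzero, because $u=0$ forces $|z^{[\chi_j]}|\ge4$. Everywhere else on $K$ we have $V=V_1$.

By compactness, the residual of $V$ is therefore bounded away from zero outside these balls $B_j(4)$, uniformly in $|t|\le3$. Since $|w^c-t|$ is bounded, (2) holds there too for $C$ large enough. ■

### Proof of Lemma 2

Divide $[0,\nu]^2$ into cells $(a,b)=[a-1,a]\times[b-1,b]$. For each arc $u\to v$, send a unit flow from cell $(u,u)$ along row $u$ to $(v,u)$, and then along column $v$ to $(v,v)$. For each $v\le k$, send a unit flow from the bottom side of the square up column $v$ to $(v,v)$.

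Each row carries at most one horizontal path, and each column at most one vertical path. Thus the flow across any unit edge lies in $\{0,\pm1\}$ and is determined by $O(1)$ queries. The net inflow is $\delta(v)$ at cell $(v,v)$ and zero at every off-diagonal cell.

On a directed unit edge parametrized by $s\in[0,1]$, define $\psi=e^{2\pi ims}$, where $m$ is the flow crossing the edge from right to left. This does not depend on the direction chosen. The winding number of $\psi$ around a cell equals its net inflow.

If this number is zero, write $\psi=e^{2\pi i\alpha}$ on the boundary of the cell, with $\alpha$ continuous and zero at the lower left corner. Extend $\alpha$ linearly along rays to the value 0 at the center. Otherwise, extend $\psi$ itself linearly along rays to 0.

The resulting map $\psi$ is $O(1)$-Lipschitz and satisfies $|\psi|\le1$, with equality outside the cells $(v,v)$ of solutions. Moreover, $\psi(s,0)=e^{2\pi i\min(s,k)}$, and $\psi=1$ on the other three sides of the square.

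For $z=re^{2\pi is}$ with $s\in[0,1]$, define
$$\Psi(z)=\begin{cases}1,&r\le\frac13,\\ \psi(\nu s,\nu(2-3r)),&\frac13\le r\le\frac23,\\ \exp\big(2\pi i[(3-3r)\min(\nu s,k)+(3r-2)ks]\big),&\frac23\le r\le1,\\ z^k,&r\ge1.\end{cases}$$
The pieces agree on their common circles, and the values at $s=0$ and $s=1$ coincide. Put $\Theta(z)=z^k-\Psi(z)$. This map vanishes outside the unit disk, is bounded by 2, and is $O(\nu)$-Lipschitz. Evaluating it requires only elementary functions and $O(1)$ queries. Finally, $|\Psi(z)|<1$ forces $v-1\le\nu(2-3|z|)\le v$ for some solution $v$. ■

### Proof of Theorem 2: Membership

Since $\gcd_j(\chi_j^H)=c^H$, Euclid's algorithm gives integers $a_j$ of polynomial length with $\sum_ja_j\chi_j^H=c^H$. By (B1) and (B2), it suffices to build, for each $j$, a listed graph of surplus $\chi_j^H$ whose unlisted endpoints yield $\varepsilon$-vLGNEs in $\mathcal X_j=K_j^H\times[0,1]^n$, up to rounding.

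*Step 1: The starting map.* The Kuhn triangulation of mesh $1/m$ is cut out by the hyperplanes on which a coordinate, or a difference of two coordinates, lies in $\mathbb Z/m$. For $B\in\{K_j,[0,1]\}$, fix the following data, which depend only on $K$:

- a rational $\rho>0$ and a finite union $U_B$ of cubes of a grid of mesh $1/m_0$, with $B+3\rho\mathbb B\subseteq U_B\subseteq B+r\mathbb B$;
- a rational map $\phi_B$ on $U_B$, affine on each Kuhn simplex and within $\rho$ of $\mathrm{Id}-\mathrm{proj}_B$.

After a generic perturbation, all zeros of $\phi_B$ are nonsingular and interior to full-dimensional simplices. Since $\|\mathrm{Id}-\mathrm{proj}_B\|\ge3\rho$ on the boundary of $U_B$, their Jacobian signs sum to $\chi(B)$.

Let $U\subset\mathbb R^D$ and $\phi$ be the products of these sets and maps over the $H+n$ factors. The zeros of $\phi$ are tuples of zeros of the factors. Signs multiply, so they sum to $\chi_j^H$. The tuples of a given sign can be numbered lexicographically in polynomial time, by counting the completions of each prefix.

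*Step 2: The homotopy.* Let $\Pi$ be the factorwise projection onto $\mathcal X_j$. Choose a rational $\gamma>0$ of polynomial length with $\gamma\|F\|\le\rho$ on $\mathcal X$. On $U\times[0,1]$, set
$$\Gamma(\zeta,t)=(1-t)\phi(\zeta)+t\big(\zeta-\Pi\zeta+\gamma F(\Pi\zeta)\big).$$
Each block of $\Gamma$ is within $\rho$ of the corresponding block of $\zeta-\Pi\zeta$. Hence $\|\Gamma\|\ge2\rho$ on $\partial U\times[0,1]$.

Put $\eta=\min(\rho,\gamma\varepsilon/2)$. Choose a multiple $m\le2^{\rm poly}$ of $m_0$ such that $\Gamma$ varies by at most $\eta/2$ on each Kuhn simplex of mesh $1/m$. Let $\tilde\Gamma$ be the piecewise affine interpolant of rational vertex values that are within $\eta/2$ of $\Gamma$, and exact at $t=0$. Then
$$\|\tilde\Gamma(a)-\Gamma(a')\|\le\eta\quad\text{whenever $a,a'$ lie in a common simplex.} \tag{7}$$
The fine triangulation refines the product of the coarse ones, so $\tilde\Gamma(\cdot,0)=\phi$.

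*Step 3: The graph.* We use the standard lexicographic path construction [11]. For all small $\tau>0$, the set $\tilde\Gamma^{-1}(\tau,\tau^2,\dots,\tau^D)$ is a union of disjoint oriented polygonal paths and loops. It avoids all faces of dimension less than $D$ and, by (7), the set $\partial U\times[0,1]$.

Take as vertices the $D$-dimensional faces that it meets, and as arcs its segments. Lexicographic pivoting recognizes these vertices and computes their successors and predecessors in polynomial time. The endpoints at $t=0$ correspond to the zeros of $\phi$, with positive zeros giving sources and negative zeros giving sinks. The correspondence is computed by locating the perturbed zero in the triangulation. Listing these endpoints gives surplus $\chi_j^H$.

An unlisted endpoint is a face at $t=1$, and letting $\tau\to0$ shows that it contains a zero of $\tilde\Gamma$. By (7), any vertex $(\zeta,1)$ of this face satisfies $\|\Gamma(\zeta,1)\|\le\eta$. For $\mathbf x=\Pi\zeta$, the vector $-F(\mathbf x)$ is then within $\varepsilon/2$ of $(\zeta-\mathbf x)/\gamma\in N(\mathcal X,\mathbf x)$. Rounding $\mathbf x$ to polynomially many bits gives an $\varepsilon$-vLGNE. ■

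### Proof of Theorem 2: Hardness

If $d-|\mathcal E|=1$, group the slots in pairs. This replaces $K$ by $K\times K$ and $c$ by $c^2$, which gives the same class by Theorem 1. We may therefore use Lemma 1. Take an instance with surplus $k=c^H$. After taking $c$ copies if necessary, we may assume $H\ge1$.

*Step 1: A chain of roots.* For $x=(x_1,\dots,x_H)$, write $w_h=w(x_h)$ and define
$$G_h(x)=V(x_h,t_h),\qquad t_h=\mathrm{proj}_{3\mathbb B}(w_{h+1})\ \ (h<H),\qquad t_H=\Theta(w_1). \tag{8}$$
Let $\eta=\frac12(c4^c)^{-H}$. Suppose that $x\in K^H$ satisfies
$$\mathrm{res}_K(x_h,G_h(x))\le\eta/C\qquad\forall h\in[H]. \tag{9}$$
By (2), $|w_h^c-t_h|\le\eta$, and hence $|w_h|\le\max(1,|t_h|+\eta)$. Since $|t_H|\le2$, backward induction gives $|w_h|\le2+H\eta\le3$. The projections in (8) are thus inactive.

Put $w_{H+1}=\Theta(w_1)$ and $\Delta_h=|w_1^{c^{h-1}}-w_h|$. Then $\Delta_1=0$ and, as long as $\Delta_h\le1$,
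$$\Delta_{h+1}\le c4^{c-1}\Delta_h+\eta.$$
By induction, $\Delta_{h+1}\le(c4^c)^h\eta\le\frac12$ for all $h\le H$. In particular, $|w_1^k-\Theta(w_1)|\le\frac12$.

By Lemma 2, an approximation of $w_1$ within $1/\nu$ leaves $O(1)$ candidate vertices, one of which is a solution. We test them all.

*Step 2: A quadratic game.* Apply Lemma 3 to $G$ with accuracy $\eta'=\eta/(4C)$. Introduce one agent for each variable $y_j\in[0,1]$, with cost
$$\tfrac12\omega_j\big(y_j-\ell_j(x,y_1,\dots,y_{j-1})\big)^2. \tag{10}$$
Here the $\omega_j$ are any positive rationals of polynomial length. Distribute the slot variables among further agents, each with cost $E(y)^\top x$. Assumption 2 holds.

Given an $\varepsilon$-vLGNE, let $(\bar x,\bar y)\in\mathcal X$ be the nearby feasible point supplied by Definition 2. At this point, the residual of $F$ in each factor is at most $\varepsilon'=(1+\|A\|\sqrt{H+n})\varepsilon$. For the agents in (10), this gives
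$$|\bar y_j-\mathrm{proj}_{[0,1]}\ell_j(\bar x,\bar y)|\le\varepsilon'/\omega_j.$$
By induction on $j$, we get $\|\bar y-\hat y(\bar x)\|\le2^{\rm poly}\varepsilon$. For a sufficiently small $\varepsilon$ of polynomial length, we therefore have $\|E(\bar y)-G(\bar x)\|\le2\eta'$ and $\varepsilon'\le\eta'$.

Since $\mathrm{res}_K(\bar x_h,E_h(\bar y))\le\varepsilon'$, condition (9) holds at $\bar x$. For $\varepsilon$ small enough, the given point also determines $w(\bar x_1)$ within $1/\nu$. Step 1 then yields a solution. ■

### Proof of Proposition 1

Suppose that $\chi(K_j)\ne0$. For small $\gamma>0$, the map $\mathbf x\mapsto\mathrm{proj}_{\mathcal X_j}(\mathbf x-\gamma F(\mathbf x))$ is a self-map of $\mathcal X_j$ homotopic to the identity. Its Lefschetz number is $\chi(K_j)^H\ne0$, so it has a fixed point, which is a vLGNE.

Suppose instead that $c(K)=0$, and pair the slots if necessary. The field $V_1$ from the proof of Lemma 1 then has residual bounded below by a positive constant on all of $K$. Apply Step 2 of the hardness proof to $G=V_1$, with $\eta'$ smaller than this constant. At a vLGNE of the resulting game we would have $y=\hat y(x)$, and hence $\mathrm{res}_K(x,V_1(x))\le\eta'$, which is impossible. ■

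### Proof of Theorem 3

Membership follows from Theorem 2, so we prove hardness.

*Part 1.* The sets $K$ and $K_0$ are homeomorphic, and Assumption 3 is preserved by pairing slots. Carry out the hardness construction for $K_0$, so that $G$ and the $\ell_j$ involve only the $v$-variables. Keep the costs (10), and give every slot agent the cost
$$M\sum_hq(x_h)+\frac\mu2\|x\|^2+E(y)^\top v,\qquad x_h=(v_h,e_h), \tag{11}$$
with $M,\mu>0$.

We first arrange strong monotonicity. Let $L$ be the strictly lower triangular matrix of the $y$-coefficients of the $\ell_j$. Choose a rational $\sigma\in(0,1)$ with $\sigma\|L\|_{\rm F}\le\frac12$, and put $\omega_j=\sigma^{2j}$ and $\Omega=\mathrm{diag}(\omega_j)$. The matrix $\Omega^{1/2}L\Omega^{-1/2}$ has entries $\sigma^{j-i}L_{ji}$, so its norm is at most $\frac12$. Hence
$$y^\top\Omega(I-L)y\ge\tfrac12\omega_n\|y\|^2.$$
For some $\beta\le2^{\rm poly}$ independent of $M$ and $\mu$, it follows that
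$$\mathbf x^\top A\mathbf x\ge M\lambda_{\min}(Q)\|v\|^2+\mu\|x\|^2-\beta\|v\|\|y\|+\tfrac12\omega_n\|y\|^2.$$
If $M\lambda_{\min}(Q)\ge\beta^2/\omega_n$, the right-hand side is at least $\mu\|x\|^2+\frac14\omega_n\|y\|^2$. The game is then strongly monotone.

Next we check that equilibria still encode solutions. The tangent vectors of $K$ at $(v_h,\theta(v_h))$ are the vectors $(\xi,D\theta(v_h)\xi)$ with $\xi\in\mathcal T(K_0,v_h)$. They are orthogonal to $\nabla q$, because $q$ is constant on $K$. By (4), at the feasible point near an $\varepsilon$-vLGNE we obtain
$$\mathrm{res}_{K_0}(\bar v_h,E_h(\bar y))\le C'(\varepsilon'+\mu),$$
where $C'$ depends only on $K$. Choose $\mu\le\eta'/C'$, and then choose $\varepsilon$ as before, with the additional requirement $C'\varepsilon'\le\eta'$. Then (9) holds for $K_0$, and the reduction concludes as before.

*Part 2.* Build the game (11) for the unit sphere, with $q=\frac12\|x\|^2$ and with $M\ge1+\max_{y\in[0,1]^n}\|E(y)\|$ in addition. Play it on $O_d$. If $\|\bar x_h\|>1$, the feasible direction $-\bar x_h/\|\bar x_h\|$ shows that the residual in slot $h$ is at least $1>\varepsilon'$. Thus every $\bar x_h$ lies on the sphere. There, the normal cone of $O_d$ is contained in that of the sphere, so Part 1 applies. ■

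### Proof of Corollary 1

Pair the slots if necessary, and take the instances in Theorem 1(2) with $c'=1$. Let $G$ be the field (8) built for $K_0$, and set
$$F_h(x)=M\nabla q(x_h)+\mu x_h+(G_h(v),0),\qquad M\lambda_{\min}(Q)\ge\mathrm{Lip}(G).$$
This map is $\mu$-strongly monotone. It is the pseudogradient of the game with one agent per coordinate, whose convex cost is obtained by integrating its component of $F$ in its own variable.

As in the proof of Theorem 3, we can take $M$, $1/\mu$, and $1/\varepsilon$ of size $2^{O(H)}$ so that every $\varepsilon$-vLGNE yields a solution after $O(1)$ queries. By Lemma 2, each value of $F$ is determined by $O(1)$ queries.

By the standard Sperner reduction [4], each fixed-point call of a scheme of cost $R$ can be answered by a call to EOL[1] whose successor and predecessor values depend on $O(R)$ values of the map. The scheme thus gives a black-box reduction of cost $O(R^2)$. Theorem 1(2) implies $R\ge2^{\Omega(H)}$. ■

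### Proof of Theorem 4

*Part 1.* Equation (3) expresses $e$ as a polynomial function of $v$. Summing it over all buses shows that
$$\sum_{\text{lines }\{i,r\}}Y_{ir}(v_i-v_r)^2-\sum_ie_i=-\sum_iD_i\quad\text{on }K.$$
Since the network is connected and $v_0$ is fixed, the quadratic part is positive definite in the nonslack voltages. Assumption 3 therefore holds, and Theorem 3 applies.

*Parts 2 and 3.* Let $m\in\{2,3\}$, and let $a_j$ and $b_j$ be the load and generator voltages in triangle $j$. The load equation $a_j(2a_j-1-b_j)=-0.74$ gives $a_j>0$ and
$$b_j=2a_j-1+0.74/a_j.$$
The slack equation $\sum_j(2-a_j-b_j)=0$ then becomes
$$\sum_{j=1}^m\varphi(a_j)=3m,\qquad\varphi(a)=3a+0.74/a. \tag{12}$$
The function $\varphi$ is strictly convex and tends to infinity at both ends of $(0,\infty)$. Its minimum is $2\sqrt{2.22}\in(2.979,3)$. Hence (12) is a regular level set bounding a compact convex body, and it is diffeomorphic to the sphere $S^{m-1}$.

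On this level set, $2.979<\varphi(a_j)<3.05$. It follows that $0.4<a_j<0.62$ and that $b_j=\varphi(a_j)-1-a_j$ lies in $(1.35,1.65)$. The generated power $b_j(2b_j-1-a_j)$ lies in $(0,3.2)$. All inequality constraints are thus strictly satisfied.

The gradients of the equalities are linearly independent. Indeed, the $j$th load equation has derivative $-a_j\ne0$ with respect to $b_j$, and the reduced equation (12) is regular. Therefore $K_0$ satisfies Assumption 1, and $c(K_0)=\chi(S^{m-1})$. This equals 2 for $m=3$ and 0 for $m=2$. Part 1, Corollary 1, and Proposition 1 complete the proof. ■
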